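# Necessary and sufficient conditions for the local order of a family of third order methods in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Kou–Li–Wang family of iterations, with parameter $\theta\neq0$, near a solution at which the derivative is invertible and center-Lipschitz. No second derivative is assumed. For $2<p\le3$ and $-2\le\theta<2+\sqrt2$, $\theta\ne0,1$, we prove that the method has uniform Q-order at least $p$ if and only if the trapezoidal rule defect of the operator at the solution is of order $p$, together with the midpoint rule defect when $\theta>1$. These conditions are sufficient for every $\theta\ne0$, but are not necessary at $\theta=2+\sqrt2$. For the remaining parameters we characterize order $p$ by a radial expansion, except for finitely many $p$ for each $\theta$. When the derivative is Lipschitz we also give a computable convergence ball and error bounds for every $\theta\neq0$. This extends a theorem of Argyros and Khattri, which requires $0<\theta<2$ and gives only a linear rate for $\theta\neq1$.

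**AMS (MOS) Subject Classification Codes:** 65J15, 65H10, 47J25, 34K06

**Key Words:** Third order methods, Banach space, local convergence, order of convergence, center-Lipschitz condition, inverse theorem.

## 1. Introduction

Let $F$ be a Fréchet differentiable operator from a convex subset $D$ of a Banach space $X$ into a Banach space $Y$. We consider the approximation of a solution $x^\star$ of

$$F(x)=0 \tag{1.1}$$

by the family of Kou, Li and Wang [10],

$$
\begin{aligned}
y_n&=x_n-\theta F'(x_n)^{-1}F(x_n),\\
x_{n+1}&=x_n-\frac{\theta^2+\theta-1}{\theta^2}F'(x_n)^{-1}F(x_n)-\frac1{\theta^2}F'(x_n)^{-1}F(y_n),
\end{aligned}\tag{1.2}
$$

where $\theta\in\mathbb R\setminus\{0\}$. The same iterations arise as modifications of Chebyshev's method in the work of Ezquerro and Hernández [7]. A semilocal analysis of (1.2) uses data at the starting point. A local analysis, which is our subject, uses data at $x^\star$.

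Chun, Stănică and Neta [5] gave a semilocal analysis in Banach spaces under hypotheses on $F''$, and Argyros, George and Magreñán [1] weakened their convergence criteria. The member $\theta=1$ is the two-step Newton method, which is known to be of third order when $F'$ is Lipschitz [13, 14]; see also [11, 12]. Argyros and Khattri [2] proved local convergence of (1.2) with hypotheses on $F'$ only. Their conditions force $0<\theta<2$, and for $\theta\ne1$ their error bound is linear. This leaves open the order of (1.2) in the setting of [2], and the amount of smoothness that third order really requires.

Our answer uses two expressions that contain only $F$ and $F'$:

$$
\begin{aligned}
T(h)&=F'(x^\star)^{-1}\big[(F'(x^\star+h)+F'(x^\star))h-2F(x^\star+h)\big],\\
S(h)&=F'(x^\star)^{-1}\big[F(x^\star+h)-F(x^\star-h)-2F'(x^\star)h\big].
\end{aligned}\tag{1.3}
$$

They measure the errors of the trapezoidal and midpoint rules applied to $F'$. Suppose that $F$ is continuously differentiable, and that $F'$ is invertible and center-Lipschitz at $x^\star$. Order means Q-order with a constant that is uniform near $x^\star$. For $2<p\le3$ we prove the following.

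- If $-2\le\theta<1$, $\theta\neq0$, the order is at least $p$ **if and only if** $T(h)=O(\|h\|^p)$.
- If $1<\theta<2+\sqrt2$, the order is at least $p$ **if and only if** $T(h)$ and $S(h)$ are both $O(\|h\|^p)$.
- For every other $\theta\ne0,1$ these conditions remain sufficient. We determine exactly when they are necessary, and they are not necessary for $\theta=2+\sqrt2$, $p=3$.
- For every $\theta\ne0,1$, the same conditions with $o(\|h\|^2)$ characterize superquadratic convergence.

These statements concern each individual operator and each solution. Characterizations of convergence rates are classical for quasi-Newton methods [6], but we know of no earlier necessary condition for (1.2). The proofs combine the usual Banach lemma estimates with an exact error identity. Along each line through $x^\star$, the principal part of this identity is a linear differential-difference operator, to which the theory in [4, 9] applies.

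Section 2 contains the convergence ball and the characterization of the order. Section 3 contains examples.

## 2. Local Convergence

All spaces are regarded as real, and $U(x,\rho)$ is the open ball with center $x$ and radius $\rho$. For $\theta\ne0$ put

$$q=1-\theta,\quad b=|q|,\quad \bar b=\max\{1,b\},\quad \mu=\frac q\theta,\quad \kappa=|\mu\ln b|,\quad a_\theta=\frac{b}{\max\{1,|\theta|\}},$$

with $\kappa=0$ if $\theta=1$. We use the following conditions, in which $R,K_0,K>0$.

**H₁:** $F:D\to Y$ is continuously Fréchet differentiable, $U(x^\star,R)\subset D$, $F(x^\star)=0$, and $F'(x^\star)$ has a bounded inverse.

**H₂:** $\|F'(x^\star)^{-1}(F'(x)-F'(x^\star))\|\le K_0\|x-x^\star\|$ for all $x\in D$.

**H₃:** $\|F'(x^\star)^{-1}(F'(x)-F'(y))\|\le K\|x-y\|$ for all $x,y\in D$.

Write $g(h)=F'(x^\star)^{-1}F(x^\star+h)-h$. Then $\|g'(h)\|\le K_0\|h\|$, $\|g(h)\|\le K_0\|h\|^2/2$, and

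$$T(h)=g'(h)h-2g(h),\qquad S(h)=g(h)-g(-h).$$

For $0<t<R$ define

$$\tau(t)=\sup_{0<\|h\|\le t}\frac{\|T(h)\|}{\|h\|^2},\qquad \sigma(t)=\sup_{0<\|h\|\le t}\frac{\|S(h)\|}{\|h\|^2},\qquad 
\omega_\theta=\begin{cases}\tau,&\theta\le1,\\ \tau+\sigma,&\theta>1.\end{cases}$$

These functions are nondecreasing, with $\tau\le2K_0$ and $\sigma\le K_0$. Set

$$\delta_\theta(t)=|\mu|(1+\kappa)\,\omega_\theta(\bar bt),\qquad m(t)=\frac{Kt}{2(1-K_0t)},$$

$$\Gamma(t)=\frac{t\min\{a_\theta K,\delta_\theta(t)\}}{1-K_0t}+2m(t)^2+m(t)^3 .$$

**H₄:** $r>0$ satisfies $K_0r<1$, $\bar br\le R$ and $\Gamma(t)<1$ for $0<t<r$. Moreover, $x-\theta F'(x)^{-1}F(x)\in D$ for all $x\in U(x^\star,r)$.

Let $m_\theta$ be the positive root of $2a_\theta m+2m^2+m^3=1$. Since $\Gamma\le2a_\theta m+2m^2+m^3$ and $m_\theta<1$, the estimate of $y_n$ below shows that H₄ holds whenever

$$r\le\frac{2m_\theta}{K+2m_\theta K_0}\qquad\text{and}\qquad (b+|\theta|)\,r\le R .$$

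We denote by $\Phi_\theta$ the map $x_n\mapsto x_{n+1}$ in (1.2), and put

$$E_\theta(t)=\sup_{0<\|x-x^\star\|\le t}\frac{\|\Phi_\theta(x)-x^\star\|}{\|x-x^\star\|^2}.$$

The method has *order at least* $2+\beta$ if $E_\theta(t)=O(t^\beta)$ as $t\to0$. It is *superquadratic* if $E_\theta(t)\to0$. Conditions H₃ and H₄ are needed only for the explicit ball in the first theorem.

**Theorem 1.** *Let $\theta\neq0$ and assume H₁–H₄. For every $x_0\in U(x^\star,r)$ the sequence (1.2) is well defined, stays in $U(x^\star,r)$ and converges to $x^\star$. With $t_n=\|x_n-x^\star\|$,*

$$\|y_n-x^\star\|\le\big(b+|\theta|m(t_n)\big)t_n,\qquad t_{n+1}\le\Gamma(t_n)\,t_n. \tag{2.1}$$

*Proof.* Let $x=x^\star+h$ with $0<t=\|h\|<r$. By the Banach lemma, $A=I+g'(h)$ is invertible and $\|A^{-1}\|\le(1-K_0t)^{-1}$. Put $G(h)=h+g(h)$ and

$$w=h-A^{-1}G(h)=A^{-1}\big(g'(h)h-g(h)\big).$$

The first substep gives $y-x^\star=qh+\theta w$. Since $\theta^2+\theta-1=\theta^2-q$, the second gives

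$$A(\Phi_\theta(x)-x^\star)=Aw-\theta^{-2}\big[G(qh+\theta w)-qG(h)\big].$$

The bracket equals

$$\theta Aw+\theta\int_0^1\big[g'(qh+s\theta w)-g'(h)\big]w\,ds+g(qh)-qg(h).$$

Using $Aw=T(h)+g(h)$, we obtain the error identity

$$A(\Phi_\theta(x)-x^\star)=\Lambda(h)+\frac1\theta\int_0^1\big[g'(h)-g'(qh+s\theta w)\big]w\,ds, \tag{2.2}$$

where

$$\Lambda(h)=-\mu T(h)+\theta^{-2}\big[q^2g(h)-g(qh)\big]. \tag{2.3}$$

If $\theta=1$, then $\Lambda=0$. Otherwise $b>0$, and $\frac{d}{ds}\big[s^{-2}g(sh)\big]=s^{-3}T(sh)$ gives

$$b^2g(h)-g(bh)=b^2\int_b^1T(sh)\frac{ds}{s^3}. \tag{2.4}$$

Therefore

$$\Lambda(h)=-\mu T(h)+\mu^2\int_b^1T(sh)\frac{ds}{s^3}+\begin{cases}0,&\theta<1,\\ \theta^{-2}S(bh),&\theta>1.\end{cases} \tag{2.5}$$

Since $|\mu|<1$ for $\theta>1$, it follows that

$$\|\Lambda(h)\|\le\delta_\theta(t)\,t^2. \tag{2.6}$$

So far H₃ has not been used.

Now put $p(s)=[g'(h)-g'(h-sh)]h$. Then $p(0)=0$, and $p$ has Lipschitz constant $Kt^2$ by H₃. Integration shows that $\Lambda(h)=\int_0^1[p(s)-\theta^{-1}p(\theta s)]\,ds$. The integrand has the two forms

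$$[p(s)-p(\theta s)]-\mu p(\theta s)=\theta^{-1}[p(s)-p(\theta s)]-\mu p(s),$$

whose norms are at most $2bsKt^2$ and $2bsKt^2/|\theta|$, respectively. Hence $\|\Lambda(h)\|\le a_\theta Kt^2$.

Condition H₃ also gives $\|g'(h)h-g(h)\|\le Kt^2/2$, so $\|w\|\le m(t)t$. This proves the bound for $y$. Since $h-(qh+s\theta w)=\theta(h-sw)$, the last term of (2.2) has norm at most

$$K\big(t+\|w\|/2\big)\|w\|\le(1-K_0t)\big(2m(t)^2+m(t)^3\big)t .$$

Thus $\|\Phi_\theta(x)-x^\star\|\le\Gamma(t)t$. As $\Gamma$ is nondecreasing, induction gives (2.1) and $t_n\le\Gamma(t_0)^nt_0\to0$. ∎

The next theorem shows that, for the parameters considered in [2], the quantity $\omega_\theta$ also bounds the error from below.

**Theorem 2.** *Let $\theta\ne0$ and assume only H₁ and H₂. There are $\rho,C>0$ such that $\Phi_\theta(x)$ is defined for $\|x-x^\star\|\le\rho$ and*

$$E_\theta(t)\le\delta_\theta(t)+Ct\qquad(0<t\le\rho). \tag{2.7}$$

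*In particular, (1.2) converges at least quadratically from all points close enough to $x^\star$. If $0<\theta\le2$ and $\theta\ne1$, then*

$$\gamma_\theta\,\omega_\theta(t)-Ct\le E_\theta(t)\le|\mu|(1+\kappa)\,\omega_\theta(t)+Ct\qquad(0<t\le\rho), \tag{2.8}$$

*where*

$$\gamma_\theta=\begin{cases}\mu(1-\kappa),&0<\theta<1,\\ \mu^2(1-2\kappa)/3,&1<\theta\le2,\end{cases}$$

*is positive. Hence, for these $\theta$ and $0<\beta\le1$, the order is at least $2+\beta$ if and only if $\omega_\theta(t)=O(t^\beta)$. The method is superquadratic if and only if $\omega_\theta(t)\to0$.*

*Proof.* For small $t=\|h\|$, H₂ gives $\|w\|\le3K_0t^2/(2(1-K_0t))$. All points in (2.2) then lie in the domain of $g$, and the integral term has norm at most

$$|\theta|^{-1}K_0\big((1+b)t+|\theta|\|w\|\big)\|w\|=O(t^3).$$

Also $A^{-1}=I+O(t)$, and $\Lambda(h)=O(t^2)$ by (2.6). Therefore

$$\Phi_\theta(x^\star+h)-x^\star=\Lambda(h)+O(\|h\|^3). \tag{2.9}$$

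With $\lambda=\sup_{0<\|h\|\le t}\|\Lambda(h)\|/\|h\|^2$, this gives $|E_\theta(t)-\lambda|\le Ct$. The upper bounds follow from (2.6). It remains to prove $\lambda\ge\gamma_\theta\omega_\theta(t)$.

*Case $0<\theta<1$.* Here $\mu=b/(1-b)$, and $\kappa<1$ because $\ln(1/b)<1/b-1$. Taking suprema in (2.5) gives $\mu\tau(t)\le\lambda+\mu\kappa\tau(t)$, as required.

*Case $1<\theta\le2$.* Put $\nu=-\mu=b/(1+b)\le1/2$. Then $\kappa=\nu\ln(1/b)\le b\ln(1/b)\le1/e<1/2$. Let the subscripts $\mathrm e$ and $\mathrm o$ denote even and odd parts in $h$, and let $\tau_{\mathrm e},\tau_{\mathrm o}$ be the corresponding suprema over $0<\|h\|\le t$. Note that $T_{\mathrm o}(h)=g_{\mathrm o}'(h)h-2g_{\mathrm o}(h)$ and $S=2g_{\mathrm o}$. The even part of (2.5) gives, as in the first case,

$$\tau_{\mathrm e}\le\frac{\lambda}{\nu(1-\kappa)} .$$

In the odd part of (2.5), eliminate $g_{\mathrm o}(bh)$ by applying (2.4) to $g_{\mathrm o}$. This gives

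$$\Lambda_{\mathrm o}(h)=\nu W(h)-\nu^2\int_b^1T_{\mathrm o}(sh)\frac{ds}{s^3},\qquad W:=T_{\mathrm o}+2\nu g_{\mathrm o}.$$

Thus $\|W(h)\|\le N\|h\|^2$ for $\|h\|\le t$, where $N=\lambda/\nu+\kappa\tau_{\mathrm o}$. Next,

$$\frac d{ds}\big[s^{2\nu-2}g_{\mathrm o}(sh)\big]=s^{2\nu-3}W(sh),$$

and the expression in brackets tends to $0$ as $s\to0$. Integration over $(0,1]$ yields $\|g_{\mathrm o}(h)\|\le N\|h\|^2/(2\nu)$. Hence $\sigma(t)\le N/\nu$ and $\tau_{\mathrm o}\le2N$. It follows that $N\le\lambda/\nu+2\kappa N$, that is, $N\le\lambda/(\nu(1-2\kappa))$. Finally,

$$\omega_\theta(t)\le\tau_{\mathrm e}+\tau_{\mathrm o}+\sigma(t)\le\frac{(3+1/\nu)\lambda}{\nu(1-2\kappa)}\le\frac{3\lambda}{\nu^2(1-2\kappa)} .\qquad∎$$

We turn to $\theta<0$ and $\theta>2$. Now $b>1$ and $\mu<0$. Put $\ell=\ln b$ and $c=-1/\mu$, so that $c=1-1/b$ for $\theta<0$ and $c=1+1/b$ for $\theta>2$. Call the sign $\varepsilon=1$ *admissible* in both cases, and $\varepsilon=-1$ admissible only when $\theta>2$. Define

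$$(L_\varepsilon\varphi)(t)=t\varphi'(t)-\mu\varphi(t)+\varepsilon\mu\varphi(bt),\qquad \chi_\varepsilon(z)=z-\mu+\varepsilon\mu b^z .$$

Then $L_\varepsilon t^z=\chi_\varepsilon(z)t^z$, and the zeros of $\chi_\varepsilon$ are the solutions of

$$\varepsilon b^z=1+cz. \tag{2.10}$$

We need three facts about them.

- Each half-plane $\operatorname{Re}z\le\alpha$ contains finitely many zeros, since they satisfy $|1+cz|\le b^\alpha$.
- The only zero on the imaginary axis is $z=0$, for $\varepsilon=1$. This follows by taking moduli in (2.10).
- Every zero $z\ne0$ is simple. Indeed, a multiple zero satisfies $1+cz=c/\ell$ and so is real. On the real axis, $-b^z-1-cz$ has negative derivative, while $b^z-1-cz$ is strictly convex and vanishes at $0$.

Let $Z_\theta$ be the set of $z$ with $\operatorname{Re}z>0$ that solve (2.10) for an admissible sign. This sign is unique, and we call it $\varepsilon(z)$. Put $\beta_\theta=\inf\{\operatorname{Re}z:z\in Z_\theta\}$. This number is positive, and is attained if finite. We write $X_{\mathbb C}$ for the complexification of $X$.

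**Lemma 3.** *Suppose that $\beta>0$ is not the real part of a zero of $\chi_\varepsilon$. Let $\varphi:(0,\rho]\to X$ be continuously differentiable, with $\|\varphi\|\le M$ and $\|L_\varepsilon\varphi(t)\|\le Mt^\beta$ for $t\le\rho/b$. Then*

$$\varphi(t)=\sum_{\chi_\varepsilon(z)=0,\ 0\le\operatorname{Re}z<\beta}t^zB_z+\psi(t),\qquad\|\psi(t)\|+t\|\psi'(t)\|\le CMt^\beta\quad(t\le\rho_1).$$

*The vectors $B_z\in X_{\mathbb C}$ depend linearly on $\varphi$, and $C,\rho_1>0$ do not depend on $\varphi$.*

*Proof.* Put $u(s)=\varphi(\rho e^{-s}/b)$. Let $v$ be the product of $u$ with a fixed smooth function that vanishes for $s\le0$ and equals $1$ for $s\ge1$. Define

$$k(s)=v'(s)+\mu v(s)-\varepsilon\mu v(s-\ell). \tag{2.11}$$

For $s\ge1+\ell$ we have $k(s)=-(L_\varepsilon\varphi)(\rho e^{-s}/b)$. On $[0,1+\ell]$ the hypotheses bound both $u$ and $u'$. So $\|k(s)\|\le CMe^{-\beta s}$ for all $s\geq 0$.

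The characteristic function of (2.11) is $H(\zeta)=-\chi_\varepsilon(-\zeta)$. We use two standard facts about scalar retarded equations ([4, Chapters 3 and 4]; see also [9]). First, $v(s)=\int_0^sV(s-s')k(s')\,ds'$, where $V$ is the fundamental solution, with Laplace transform $1/H$. This formula extends to $X$-valued functions by applying linear functionals. Second, if $H$ has no zero with real part $\alpha$, then

$$V(s)=\sum_{\operatorname{Re}\zeta>\alpha}\operatorname{Res}_\zeta\frac{e^{\zeta s}}{H(\zeta)}+O(e^{\alpha s})\qquad(s\ge0).$$

Choose $0<\beta_1<\beta<\beta_2$ such that $\chi_\varepsilon$ has no zero with $\beta_1\le\operatorname{Re}z\le\beta_2$. Take $\alpha=-\beta_2$, call the sum of residues $P$, and put $Q=V-P$. Then $|Q(s)|\le Ce^{-\beta_2s}$ for $s\ge0$ and $|P(s)|\le Ce^{\beta_1|s|}$ for $s\le0$. We have

$$v(s)=\int_0^\infty P(s-s')k(s')\,ds'-\int_s^\infty P(s-s')k(s')\,ds'+\int_0^sQ(s-s')k(s')\,ds' .$$

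The last two integrals have norm at most $CMe^{-\beta s}$. The first is an exponential polynomial in $s$. Its exponents are the zeros of $H$ with real part greater than $-\beta$, and the degree of each coefficient is less than the multiplicity of the zero. It is bounded on $[0,\infty)$ because $v$ is. Hence it has no term with $\operatorname{Re}\zeta>0$ and no nonconstant term with $\zeta=0$. The remaining zeros are simple.

Returning to the variable $t$, we obtain the expansion and the bound for $\psi$. Since $L_\varepsilon\psi=L_\varepsilon\varphi$, the bound for $t\psi'$ follows. ∎

**Theorem 4.** *Assume H₁ and H₂. Let $\theta<0$ or $\theta>2$, and let $0<\beta\le1$.*

*(i) The method is superquadratic if and only if $\omega_\theta(t)\to0$.*

*(ii) Suppose that no $z\in Z_\theta$ has real part $\beta$. Then the order is at least $2+\beta$ if and only if, for unit vectors $\xi$ and small $t>0$,*

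$$g(t\xi)=t^2B_0(\xi)+\sum_{z\in Z_\theta,\ \operatorname{Re}z<\beta}\operatorname{Re}\big(t^{2+z}B_z(\xi)\big)+\eta(t,\xi), \tag{2.12}$$

*where $B_0(\xi)\in X$, $B_z(\xi)\in X_{\mathbb C}$, and $\|\eta\|+t\|\partial_t\eta\|=O(t^{2+\beta})$ uniformly in $\xi$. If $\theta>2$, it is required in addition that $B_0(-\xi)=B_0(\xi)$ and $B_z(-\xi)=\varepsilon(z)B_z(\xi)$.*

*(iii) If $\beta<\beta_\theta$, the order is at least $2+\beta$ if and only if $\omega_\theta(t)=O(t^\beta)$. If $\beta\ge\beta_\theta$, the "only if" part fails for some real function satisfying H₁–H₃.*

*(iv) We have $\beta_\theta>1$ for $-2\le\theta<0$ and for $2<\theta<2+\sqrt2$, whereas $\beta_{2+\sqrt2}\le1$.*

*Proof.* For a unit vector $\xi$ and an admissible $\varepsilon$, put

$$\varphi_{1,\xi}(t)=\frac{g(t\xi)}{t^2}\quad(\theta<0),\qquad \varphi_{\varepsilon,\xi}(t)=\frac{g(t\xi)+\varepsilon g(-t\xi)}{2t^2}\quad(\theta>2).$$

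These functions satisfy $\|\varphi_{\varepsilon,\xi}\|\le K_0/2$ and $t\|\varphi'_{\varepsilon,\xi}\|\le2K_0$. Summing over admissible signs and using (2.3), we have

$$T(t\xi)=t^2\sum_\varepsilon t\varphi'_{\varepsilon,\xi}(t),\qquad \Lambda(t\xi)=-\mu t^2\sum_\varepsilon L_\varepsilon\varphi_{\varepsilon,\xi}(t).$$

For $\theta>2$ the two terms of the last sum give the even and odd parts of $\Lambda$, and $S(t\xi)=2t^2\varphi_{-1,\xi}(t)$. By (2.9), the order is therefore at least $2+\beta$ exactly when

$$L_\varepsilon\varphi_{\varepsilon,\xi}(t)=O(t^\beta)\quad\text{uniformly in }\xi,\text{ for every admissible }\varepsilon. \tag{2.13}$$

Likewise, the method is superquadratic exactly when (2.13) holds with $o(1)$ in place of $O(t^\beta)$.

(i) Sufficiency follows from (2.7). Suppose that the method is superquadratic but $\omega_\theta(t)\not\to0$. Then there are a sign $\varepsilon$, unit vectors $\xi_n$, numbers $t_n\to0$, functionals $x_n^*$ of norm one and $d>0$ with the following property. The functions

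$$u_n(s)=x_n^*\big(\varphi_{\varepsilon,\xi_n}(t_ne^{-s})\big)$$

satisfy either $|u_n'(0)|\ge d$ for all $n$, or $\varepsilon=-1$ and $|u_n(0)|\ge d$ for all $n$.

The functions $u_n$ and $u_n'$ are uniformly bounded on intervals that exhaust $\mathbb R$. Moreover, $u_n'+\mu u_n-\varepsilon\mu u_n(\cdot-\ell)\to0$ locally uniformly. By the Arzelà–Ascoli theorem a subsequence converges locally uniformly, and the last relation shows that the derivatives converge too. The limit $u$ is a bounded solution on $\mathbb R$ of $u'+\mu u-\varepsilon\mu u(\cdot-\ell)=0$.

The Fourier transform of $u$, as a tempered distribution, is supported in the set of real $y$ with $\chi_\varepsilon(-iy)=0$. If $\varepsilon=-1$, this set is empty and $u=0$. If $\varepsilon=1$, it is $\{0\}$, so $u$ is a bounded polynomial and hence constant. Both conclusions contradict the choice of $u_n$.

(ii) If (2.13) holds, apply Lemma 3 to each $\varphi_{\varepsilon,\xi}$, take real parts, and sum over $\varepsilon$. This gives (2.12). For $\theta>2$ the parity conditions follow from $\varphi_{\varepsilon,-\xi}=\varepsilon\varphi_{\varepsilon,\xi}$ and the linearity in Lemma 3. Conversely, suppose that (2.12) holds. Then $\varphi_{\varepsilon,\xi}$ is a sum of terms annihilated by $L_\varepsilon$ and a remainder $\psi$ with $\|\psi\|+t\|\psi'\|=O(t^\beta)$. This gives (2.13).

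(iii) Sufficiency again follows from (2.7). If $\beta<\beta_\theta$ and the order is at least $2+\beta$, then (2.12) holds with an empty sum. Hence $T(t\xi)=t\partial_t\eta-2\eta$, and for $\theta>2$ also $S(t\xi)=\eta(t,\xi)-\eta(t,-\xi)$. So $\omega_\theta(t)=O(t^\beta)$.

If $\beta\ge\beta_\theta$, choose $z\in Z_\theta$ with $\operatorname{Re}z\le\beta$. On $(-1,1)$ define $F(x)=x+g(x)$, where $g(0)=0$, $g(-t)=\varepsilon(z)g(t)$ and, for $t>0$,

$$g(t)=\operatorname{Re}(t^{2+z})\ \text{ if }\operatorname{Re}z<\beta,\qquad g(t)=\operatorname{Re}(t^{2+z})\ln t\ \text{ if }\operatorname{Re}z=\beta .$$

Since $\operatorname{Re}z>0$, the derivative $F'$ is Lipschitz. For $\varepsilon=\varepsilon(z)$ we have $L_\varepsilon t^z=0$ and $L_\varepsilon(t^z\ln t)=\chi_\varepsilon'(z)t^z$, so (2.13) holds. However, $T(t)/t^2$ equals $\operatorname{Re}(zt^z)$ in the first case and $\operatorname{Re}((z\ln t+1)t^z)$ in the second. In neither case is it $O(t^\beta)$.

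(iv) Let $\theta$ lie in one of the two intervals, and suppose that $z=\alpha+iy$ solves (2.10) for an admissible sign, with $0<\alpha\le1$ and $y\ge0$.

If $y=0$, then $\varepsilon=1$. For $\theta<0$ we have $c<\ell$, so $b^\alpha>1+c\alpha$. For $2<\theta<2+\sqrt2$ we have $b-1<c$, so $b^\alpha\le1+(b-1)\alpha<1+c\alpha$. Both inequalities contradict (2.10).

If $y>0$, then $b\ge|1+cz|>cy$ and $\varepsilon\sin(y\ell)>0$. For $\varepsilon=-1$ this gives $y\ell>\pi$. For $\varepsilon=1$, the number $c=\int_0^\ell e^{zs}ds$ is real. This excludes $y\ell\le\pi$, so $y\ell>2\pi$. When $2<\theta<2+\sqrt2$, we have $c>1$ and $\ell<1$, so $cy>\pi>b$. When $-2\le\theta<0$, we have $\varepsilon=1$, $b\le3$ and

$$c/\ell=\int_0^1b^{-s}ds\ge\frac2{3\ln3}>0.6,$$

so $cy>1.2\pi>b$. Both inequalities contradict $b>cy$.

Finally, for $\theta=2+\sqrt2$ we have $b=1+\sqrt2=1+c$. Hence $z=1$ solves (2.10) with $\varepsilon=1$. ∎

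**Remark 5.**

(1) Theorem 1 applies on every ball admitted in [2]. In addition to H₁–H₃ with $R=r$, that paper assumes $\|F'(x^\star)^{-1}F'(x)\|\le L$ on $D$ and $Lb<1$. Since $L\ge1$, this forces $0<\theta<2$. With $a=1-K_0r>0$ and $m=m(r)$, its two conditions on $r$ can be written

$$m+\frac{Lb}{a}\le1,\qquad m+\frac{L}{\theta^2a}\Big(b+m+\frac{Lb}a\Big)<1. \tag{2.14}$$

The first condition keeps $y$ in the ball, because $y-x^\star=w+qA^{-1}G(h)$. The second gives $m+(m+2b)/\theta^2<1$, so $m<(\theta^2-2b)/(1+\theta^2)\le1/2$. Then $2a_\theta m\le2b/\theta^2$ and $2m^2+m^3\le5m/4\le(1+\theta^{-2})m$. Thus $\Gamma(t)\le m+(m+2b)/\theta^2<1$ for $t<r$, and H₄ holds. Theorem 1 needs neither $L$ nor the restriction on $\theta$.

(2) The condition $\tau(t)=O(t)$ is equivalent to

$$g'(h)h=2B(h)+O(\|h\|^3) \tag{2.15}$$

for some map $B$ with $B(sh)=s^2B(h)$ for $s>0$. Indeed, integration of (2.15) gives $g=B+O(\|h\|^3)$, and hence $\tau(t)=O(t)$. Conversely, if $\tau(t)=O(t)$, then (2.4) shows that $B(h)=\lim_{s\downarrow0}s^{-2}g(sh)$ exists and that $g=B+O(\|h\|^3)$. This gives (2.15). The map $B$ need not be quadratic, or even.

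Condition (2.15) holds if $F''$ is center-Lipschitz at $x^\star$. More generally, it holds if $F'$ has a directional expansion at $x^\star$ with remainder $O(\|h\|^2)$. Smoothness of this kind is used for Newton's method at singular solutions in [8], and center-Lipschitz second derivatives are used for Halley's method in [3].

(3) Under H₁, H₂ and (2.15), we have $\sigma(t)=\sup_{\|\xi\|=1}\|B(\xi)-B(-\xi)\|+O(t)$. So every member with $\theta\le1$, $\theta\ne0$, has order at least three. If $B$ is even, the same is true for all $\theta>1$. If $B$ is not even, Theorems 2 and 4(i) show that no member with $\theta>1$ is superquadratic.

(4) The restriction $\beta\le1$ reflects the order of the family: for $F(x)=x+x^2$ every member gives $\Phi_\theta(x)=2x^3+O(x^4)$. We do not claim that the radius in Theorem 1 is the largest possible. The lower bounds concern the uniform order defined above, and individual sequences may converge faster. For each $\theta$ with $\beta_\theta\le1$, Theorem 4(ii) omits finitely many values of $\beta$. It still determines the supremum of the $\beta\le1$ for which the order is at least $2+\beta$.

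## 3. Numerical Examples

The first example compares convergence balls. In the other two, $F$ is not twice differentiable on any neighborhood of the solution.

**Example 6.** As in [2], let $D$ be the closed unit ball of $\mathbb R^3$, here with the maximum norm, and let

$$F(x,y,z)=\Big(e^x-1,\ \frac{e-1}2y^2+y,\ z\Big),\qquad x^\star=0 .$$

Then $K_0=e-1$ and $K=L=e$. For $\theta=1$, conditions (2.14) require $r<0.128$. In contrast, $m(0.25)<0.6$, so Theorem 1 applies with $r=0.25$.

For $\theta=1.2$ no radius satisfies (2.14), because $Lb(1+L)/\theta^2>1.4$. Here $a_\theta=1/6$ and $m(0.24)<0.56$, so $\Gamma(0.24)<0.99$ and Theorem 1 applies with $r=0.24$. The order is at least three in both cases, by Remark 5(2) and (3).

**Example 7.** Let $F(x)=x+x|x|$ on $\mathbb R$, with $x^\star=0$. Then $\tau=0$ and $\sigma=2$. All members with $\theta\le1$, $\theta\neq0$, have order at least three. For $\theta>1$, (2.5) and (2.9) give

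$$\Phi_\theta(x)=2\Big(\frac{\theta-1}{\theta}\Big)^2x|x|+O(|x|^3),$$

so every sequence starting close to $0$, but not at $0$, has order exactly two. For $x>0$, direct calculation gives

$$\Phi_{1/2}(x)=\frac{x^3(2+3x)}{(1+2x)^3},\qquad \Phi_2(x)=\Phi_{1/2}(x)+\frac{x^2}{2(1+2x)^3}.$$

Table 1 lists the first iterates.

| $n$ | $\theta=1/2$ | $\theta=2$ |
|---|---|---|
| 1 | $1.33\times10^{-3}$ | $4.22\times10^{-3}$ |
| 2 | $4.69\times10^{-9}$ | $8.85\times10^{-6}$ |
| 3 | $2.06\times10^{-25}$ | $3.92\times10^{-11}$ |

Table 1. The iterates $x_n$ for $F(x)=x+x|x|$ and $x_0=0.1$.

**Example 8.** Let $X=Y=C[0,1]$ with the maximum norm. Fix $\alpha>0$, put $u^\star(s)=s^{1/\alpha}$, and define

$$F(u)=u-u^\star+\int_0^1\big(u(s)|u(s)|-u^\star(s)^2\big)\,ds .$$

Then $F'(u)h=h+2\int_0^1|u|h\,ds$. Conditions H₁–H₃ hold at $u^\star$ with $K_0=K=2/J$, where $J=1+2\int_0^1u^\star ds$. The operator is not twice differentiable at any function that vanishes on an interval, and such functions lie arbitrarily close to $u^\star$. With $v_-=\max\{-v,0\}$, we find

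$$g(h)=\frac1J\int_0^1\big[h^2-2(u^\star+h)_-^2\big]ds,\qquad T(h)=-\frac4J\int_0^1u^\star\,(u^\star+h)_-\,ds .$$

The suprema defining $\tau$ and $\sigma$ are attained at the constant function $h=-t$. For $t\le1$ they are

$$\tau(t)=\alpha\,\sigma(t)=\frac{4\alpha\,t^\alpha}{J(\alpha+1)(\alpha+2)} .$$

If $\alpha\ge1$, every member of the family has order at least three. If $0<\alpha<1$, Theorems 2 and 4 show that the order is exactly $2+\alpha$ for all $-2\le\theta<2+\sqrt2$ with $\theta\ne0,1$. Thus every order between two and three occurs.
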